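# Learned Index Error Bounds with Capped Cubics

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned indexes predict the position of a key with linear segments whose error is at most ϵ. Chen et al. (2023) bound the expected total error of a segment built by the MET algorithm, and use the bounds to choose ϵ locally. Their derivation goes through a Gaussian approximation and quoted formulas for the mean and variance of the segment length. In this paper, we obtain both bounds from one Taylor expansion and one telescoping sum, applied to a cubic cut off at a constant height. The proof assumes only finite variance and uses no limit theorem for the walk or moment of the segment length. It also shows that the expected error is asymptotic to $\frac13(\mu/\sigma)^2\epsilon^3$, where $\mu$ and $\sigma^2$ are the mean and variance of the key intervals.

## 1 Introduction

An index over sorted data maps each key to its stored position. A learned index (Kraska et al., 2018) approximates this map with a model and corrects the prediction by a local search. With piecewise linear models, a tolerance ϵ controls both the number of segments and the length of the search.

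Chen et al. (2023) describe this trade-off through $SegErr_i$, the total absolute error on the $i$-th segment. Their main result, Theorem 1, concerns the MET algorithm in the regime $\epsilon\gg\sigma/\mu$. It places $\mathbb E[SegErr_i]$ between $\pi^{-1/2}(\mu/\sigma)\epsilon^2$ and approximately $0.78(\mu/\sigma)^2\epsilon^3$.

The difficulty is that the number of terms in $SegErr_i$ depends on the terms themselves. We compare each term with the expected increment of a bounded function, so that the sum telescopes whatever its length. Our contributions are the following:

- We give a short, self-contained proof of the theorem for every interval distribution with finite, nonzero variance. The same computation gives both bounds.
- With no further work, we obtain a lower bound of the same order as the upper bound, and the asymptotic constant $1/3$.
- We make the hypothesis $\epsilon\gg\sigma/\mu$ precise, and show that its threshold has to depend on the shape of the distribution.

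## 2 Background

**ϵ-bounded Linear Approximation.** Ferragina et al. (2020) introduced MET and identified its segment length with the exit time of a random walk from a strip. We use this representation, as do Chen et al. (2023). Later results on segment length include lower bounds for i.i.d. keys (Qin et al., 2025) and Brownian limits for several fitting algorithms under a third-moment assumption (Chen & Zhang, 2026). For the theorem on total error, the only earlier derivation we know is the original one. Appx. A compares it with ours.

**Test Functions for Random Walks.** Our tools are classical. Perturbing the solution of a differential equation into upper and lower functions for a random walk goes back to Petrowsky (1934) and Khinchin (1933). Summing expected increments up to a stopping time is the Lyapunov function method (see Menshikov et al., 2017). Our treatment of the Taylor remainder follows the proofs of the central limit theorem by Lindeberg (1922) and Trotter (1959). The constant $1/3$ is the standard Brownian value $\int_{-1}^1|x|(1-|x|)\,dx$. What we add is an explicit pair of bounded functions with which these tools prove the theorem directly.

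## 3 Bounding the Segment Error

### 3.1 Problem Formulation and Motivation

In the MET setting, the keys form a stream whose consecutive intervals are positive i.i.d. copies of a variable $G$, with mean $\mu$ and variance $0<\sigma^2<\infty$. A segment starting at key $x_0$ and position $y_0$ is the line
$$S_i(x)=y_0+(x-x_0)/\mu .$$
It covers successive data points until one has absolute error greater than ϵ. That point is left uncovered and starts the next segment. With $\mathcal D_i$ the set of covered points, define
$$SegErr_i=\sum_{(x,y)\in\mathcal D_i}|y-S_i(x)|,\qquad X=\frac{G-\mu}{\sigma},\qquad L=\frac{\mu\epsilon}{\sigma}.$$
Thus $\mathbb E[X]=0$ and $\mathbb E[X^2]=1$.

The hypothesis $\epsilon\gg\sigma/\mu$ says that $L$ is sufficiently large. As in the central limit approximation for which it was introduced, how large depends on the law of $X$. Section 4 shows that this dependence cannot be removed.

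### 3.2 Overall Framework

A small centered step of variance $s^2$ raises $|x|^3$ by about $3|x|s^2$ on average. The cubic therefore keeps a running total of the absolute errors. We modify it in two ways. Adding $\pm\eta x^2$ absorbs the Taylor remainder at each step, so we never count the steps. Capping the function just above its values on the strip makes the size of the final jump irrelevant.

### 3.3 Prediction Error Estimation

**Theorem 1.** *In the MET setting, there is an $L_0$, depending only on the law of $X$, such that for every $\epsilon\in\mathbb Z_{>1}$ with $\epsilon\ge L_0\,\sigma/\mu$ and every segment $S_i$,*
$$\sqrt{\frac1\pi}\,\frac\mu\sigma\,\epsilon^2\;<\;\frac16\Big(\frac\mu\sigma\Big)^2\epsilon^3\;\le\;\mathbb E[SegErr_i]\;\le\;\frac23\Big(\frac\mu\sigma\Big)^2\epsilon^3\;<\;\frac23\sqrt{\frac2\pi}\Big(\frac53\Big)^{\frac34}\Big(\frac\mu\sigma\Big)^2\epsilon^3 .$$
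*Moreover, for a fixed law of $X$, $\mathbb E[SegErr_i]\sim\frac13(\mu/\sigma)^2\epsilon^3$ as $L\to\infty$.*

The outermost bounds are those of Chen et al. (2023). The rest of this section is the complete proof.

• **Transformed random walk.** Let $X_1,X_2,\dots$ be the standardized intervals after the first key of the segment, and put
$$W_j=(X_1+\dots+X_j)/L,\qquad W_0=0,\qquad \tau=\min\{j:|W_j|>1\}.$$
For i.i.d. steps, $\tau$ is almost surely finite: $\Pr(X>c)>0$ for some $c>0$, and a run of more than $2L/c$ such steps eventually occurs and forces an exit. Each segment therefore starts at a finite stopping time, so its $X_j$ are again i.i.d. copies of $X$.

The signed error $j$ keys after the start is $\epsilon W_j$. Hence the quantity to estimate is
$$A:=\frac{\mathbb E[SegErr_i]}{(\mu/\sigma)^2\epsilon^3}=\frac1{L^2}\,\mathbb E\sum_{j<\tau}|W_j| .$$

• **Capped cubics.** Fix $0<\eta<1$ and define the bounded continuous functions
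$$f_\pm(x)=\min\{\,|x|^3\pm\eta x^2,\;1+2\eta\,\}.$$
There is a constant $C$, depending only on $\eta$, such that for all $|x|\le1$ and all real $h$,
$$\big|f_\pm(x+h)-f_\pm(x)-f_\pm'(x)h-(3|x|\pm\eta)h^2\big|\le Ch^2\min\{1,|h|\}.\tag{1}$$
Indeed, the cap is inactive on $[-1-r,1+r]$ for some $r=r(\eta)\in(0,1)$, and there $f_\pm''(x)=6|x|\pm2\eta$ is 6-Lipschitz. For $|h|\le r$, Taylor's theorem bounds the left side by $|h|^3$. For $|h|>r$, each of its four terms is bounded by a constant times $h^2$, while $\min\{1,|h|\}\ge r$.

Put $h=X/L$ in (1) and take expectations. The linear term vanishes, $\mathbb E[h^2]=1/L^2$, and the right side becomes $C\delta(L)/L^2$, where
$$\delta(L)=\mathbb E\big[X^2\min\{1,|X|/L\}\big].$$
By dominated convergence, $C\delta(L)\le\eta$ for all large $L$. For such $L$ and all $|x|\le 1$,
$$\mathbb E[f_-(x+X/L)]-f_-(x)\;\le\;\frac{3|x|}{L^2}\;\le\;\mathbb E[f_+(x+X/L)]-f_+(x).\tag{2}$$

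Both $W_j$ and the event $\{j<\tau\}$ are determined by $X_1,\dots,X_j$, which are independent of $X_{j+1}$. Apply (2) at $x=W_j$ on this event, take expectations, and sum over $j<n$. Since $f_\pm(0)=0$, the outer sums telescope to give
$$\mathbb E[f_-(W_{\tau\wedge n})]\;\le\;\frac3{L^2}\,\mathbb E\sum_{j<\tau\wedge n}|W_j|\;\le\;\mathbb E[f_+(W_{\tau\wedge n})],\tag{3}$$
where $\tau\wedge n=\min\{\tau,n\}$. As $n\to\infty$, the middle term increases to $3A$.

• **Proof of upper bound.** Since $f_+\le1+2\eta$ everywhere, (3) gives
$$3A\le1+2\eta .$$

• **Proof of lower bound.** For $|x|>1$ we have $x^2(|x|-\eta)\ge1-\eta$, so $f_-(W_\tau)\ge1-\eta$. Bounded convergence in (3) gives
$$3A\ge1-\eta .$$

Since $\eta$ is arbitrary, $A\to1/3$ as $L\to\infty$. Taking $\eta=1/2$ gives $1/6\le A\le2/3$ for all large $L$, which is the inner pair of inequalities. The first strict inequality holds once $L\ge4>6/\sqrt\pi$. The last holds because the fourth power of $\sqrt{2/\pi}\,(5/3)^{3/4}$ is $500/(27\pi^2)>1$. ∎

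## 4 Case Study

This section examines the constant and the hypothesis of Theorem 1. The proof above does not depend on it.

**An Exact Case.** Let $G=\mu\pm\sigma$ with equal probabilities, where $\sigma<\mu$, and let $L$ be an integer. Then $LW_j$ is a simple random walk, stopped at $\pm(L+1)$. The function $|k|^3-|k|$ has expected increment exactly $3|k|$ at each integer $k$. Telescoping gives
$$A=\frac{(L+1)(L+2)}{3L^2},$$
in agreement with the limit $1/3$.

**Intervals with a Third Moment.** If $\mathbb E|X|^3<\infty$, then $\delta(L)\le\mathbb E|X|^3/L$. We may therefore take $L_0=\max\{4,\,2C\,\mathbb E|X|^3\}$, where $C$ is the absolute constant in (1) for $\eta=1/2$. The bounds then hold uniformly over any family of distributions with bounded standardized third absolute moment.

**Rare Large Intervals.** No upper bound in terms of $\mu,\sigma,\epsilon$ alone holds for all distributions, however large $L$ is. Fix these three parameters, take an integer $m>\epsilon$, set $a=L/m$, and let
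$$\Pr(X=-a)=\frac1{1+a^2},\qquad\Pr(X=1/a)=\frac{a^2}{1+a^2}.$$
Then $G=\mu+\sigma X$ has mean $\mu$ and variance $\sigma^2$, and $G\ge\mu(1-\epsilon/m)>0$. With probability $(1+a^2)^{-m}\ge e^{-L^2/m}$, the first $m$ steps all equal $-a$. On that event $W_j=-j/m$ for $0\le j\le m$, so
$$\mathbb E[SegErr_i]\ge e^{-L^2/m}\,\frac{\epsilon(m+1)}2\longrightarrow\infty\qquad(m\to\infty).$$
The threshold for the upper bound must therefore depend on the law of $X$, as it does in Theorem 1. The original lower bound does admit a universal threshold, which we give in Appx. B.

## 5 Conclusions

Both segment error bounds of Chen et al. (2023) follow from telescoping a capped cubic along the error walk. The argument also identifies the limiting parameters of their estimator $w_1(\mu/\sigma)^{w_2}\epsilon^{w_3}$: for MET with i.i.d. intervals, they are $(w_1,w_2,w_3)=(1/3,2,3)$. Algorithms that adapt the slope while a segment grows are not covered by the theorem, and it would be useful to find equally simple test functions for them.

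## Appendix

### A More Details about Related Works

**The Original Derivation.** Chen et al. (2023) split the expectation according to the segment length, replace the walk by a Gaussian one, and use the mean of a folded normal variable. Their upper bound then needs an integral comparison, Jensen's inequality, and the formulas of Ferragina et al. (2020) for $\mathbb E[\tau]$ and $\mathrm{Var}[\tau]$. Their lower bound needs a separate covariance argument. Section 3.3 uses none of these steps.

Two of those steps are also left unjustified. The error of the Gaussian replacement is not estimated. In addition, their Eq. (1) multiplies $\Pr(\tau=n)$ by the unconditional expectation of the first $n$ errors, although the law of total expectation requires conditioning on $\tau=n$. Our inequality (3) needs only that the next interval is independent of the past.

**Other Standard Routes.** One could start from Donsker's invariance principle. This would also require almost sure continuity of the stopped area functional, uniform integrability, and a Brownian computation. One could instead apply optional stopping to the unmodified $|x|^3$. This would require a third moment, a bound on $\mathbb E[\tau]$, and an estimate of the overshoot at the exit. The quadratic term and the cap in $f_\pm$ remove all three requirements.

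### B A Distribution-Free Lower Bound

**Theorem 2.** *In the MET setting, for every interval distribution and every $\epsilon\in\mathbb Z_{>1}$,*
$$\mathbb E[SegErr_i]\ge\frac1{160}\Big(\frac\mu\sigma\Big)^2\epsilon^3 .$$
*In particular, $\mathbb E[SegErr_i]>\pi^{-1/2}(\mu/\sigma)\epsilon^2$ whenever $\epsilon\ge91\,\sigma/\mu$.*

*Proof.* Positivity of $G$ gives $X/L>-1/\epsilon\ge-1/2$. The stopped walk $W_{\tau\wedge n}$ thus has mean zero and is at least $-3/2$, so Fatou's lemma gives $\mathbb E[W_\tau]\le0$. With $q=\Pr(W_\tau<-1)$, we get $-\frac32q+(1-q)\le0$, that is, $q\ge2/5$.

Let $g(x)=(\max\{-x-3/4,\,0\})^2$. Since $g'$ is 2-Lipschitz, the expected increment $\mathbb E[g(x+X/L)]-g(x)$ is at most $1/L^2$. It is zero for $x\ge-1/4$, because then $x+X/L>-3/4$. Hence it is at most $4|x|/L^2$ for every $x$. Telescoping as in (3) and applying Fatou's lemma gives
$$4A\ge\mathbb E[g(W_\tau)]\ge q/16\ge1/40 .$$
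The last claim follows from $91>160/\sqrt\pi$. ∎
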